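# A Short Proof of the Stability and Error Bound for Clustered Lur'e Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of the two theorems of Dou, Cheng and Scherpen on clustering-based reduction of Lur'e networks. The nodes are scalar, positively damped and diffusively coupled, and each carries a nondecreasing, slope-restricted nonlinearity. Absolute stability of the reduced network with respect to such nodewise nonlinearities follows by inspecting its largest state. The error bound for zero initial states follows from one identity between two fixed-point equations, with the original gain condition and the original constant. A separate comparison argument removes the gain condition without enlarging the constant. Two examples clarify the role of the assumptions.

**Index Terms.** Lur'e network, graph clustering, absolute stability, error bound, projected fixed-point equation

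## I. Introduction

A Lur'e network is an interconnection of linear subsystems, each closed by a static nonlinear feedback. When such a network is replaced by a smaller model, one wants to know that the smaller model is stable and how far its response can deviate from the original one.

Several works answer these questions by reducing the linear part of the system. Stability conditions and an error bound for a single Lur'e system are given in [1], and [2] reduces the subsystems of a synchronized network. Dou, Cheng and Scherpen [3] instead reduce the number of nodes by graph clustering. Their Theorem 1, on preservation of structure and absolute stability, is approached through positive realness and the circle criterion. Their Theorem 2 bounds the input-output error. Its proof triangularizes an augmented error system, following [4], splits the error into three terms, and estimates these terms separately. We are not aware of another proof of either theorem.

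Other parts of the literature suggest a shorter route. A linear projection-based model is related to the full model by a frequency-dependent projector, see [5] and [6, Proposition 4]. Related error factorizations appear in [4], [7]. The error caused by projecting a contractive fixed-point equation is a classical subject [8], [9]. Maximum-norm and comparison arguments are standard for positive and monotone systems [10], and positivity is applied to Lur'e systems in [11].

In this paper, we combine these ideas to prove both theorems of [3]. The original and reduced trajectories turn out to satisfy
$$x=F(x),\qquad \hat x=(I-H)F(\hat x)$$
with the same nonlinear map $F$, where $H$ is the linear system whose norm appears in the bound of [3]. Subtracting the two equations gives that bound. This is still a small-gain argument, but it needs no augmented system, change of coordinates, quadratic sector inequality, or separate error estimates for the input and feedback channels. The stability proof uses neither the positive real lemma nor the circle criterion, and thereby avoids two intermediate claims of [3] that can fail. No result from the references is used in the proofs.

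Section II describes the model. Section III contains the two theorems, together with a supplementary bound that needs no gain condition. Section IV discusses two examples, and Section V concludes. The error estimates are proved in the Appendix.

*Notation:* $I$ is an identity matrix and $\mathbf 1$ is a vector of ones. For a vector $y$, $|y|$ is its entrywise absolute value and $\|y\|_\infty=\max_k|y_k|$. Vector inequalities are entrywise. For a signal, $\|\cdot\|_2$ and $\|\cdot\|_T$ are the norms of $\mathcal L_2[0,\infty)$ and $\mathcal L_2[0,T]$. A stable proper transfer matrix is identified with its input-output operator at zero initial state. By causality, its gain on $\mathcal L_2[0,T]$ is at most its $\mathcal H_\infty$-norm.

## II. Preliminaries and Problem Setting

Consider the network of $N$ scalar nodes
$$\dot x=A_Lx+Bu_e-\Phi(x),\qquad A_L=-A-L. \tag{1}$$
Here $B\in\mathbb R^{N\times p}$, $A=\operatorname{diag}(a_1,\dots,a_N)$ with $a_i>0$, and $L$ is the Laplacian of a graph with weights $w_{ij}=w_{ji}\ge0$. These signs are implicit in [3]. By a Laplacian we mean a matrix with nonpositive off-diagonal entries and zero row sums.

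The nonlinearity is nodewise, that is, $\Phi(x)=[\phi_1(x_1),\dots,\phi_N(x_N)]^T$, where $\phi_i(0)=0$ and
$$0\le\frac{\phi_i(y)-\phi_i(y')}{y-y'}\le\mu_i\qquad(y\ne y') \tag{2}$$
with $\mu_i>0$. Let $K_\mu=\operatorname{diag}(\mu_1,\dots,\mu_N)$ and $\mu_{\max}=\max_i\mu_i$. By (2), $\Phi$ is $\mu_{\max}$-Lipschitz in the Euclidean norm.

A clustering is a partition of the nodes into nonempty sets $\mathcal C_1,\dots,\mathcal C_r$. Its characteristic matrix $\Pi\in\{0,1\}^{N\times r}$ has $\Pi_{ik}=1$ exactly when $i\in\mathcal C_k$. The left inverse $\Pi^\dagger=(\Pi^TK_\mu\Pi)^{-1}\Pi^TK_\mu$ averages over each cluster:
$$(\Pi^\dagger y)_k=\frac{\sum_{i\in\mathcal C_k}\mu_iy_i}{\sum_{i\in\mathcal C_k}\mu_i}. \tag{3}$$
With $\hat A_L=\Pi^\dagger A_L\Pi$, the reduced model of [3] is
$$\dot z=\hat A_Lz+\Pi^\dagger\big(Bu_e-\Phi(\hat x)\big),\qquad \hat x=\Pi z. \tag{4}$$
Since $\Phi$ is globally Lipschitz, (1) and (4) have unique solutions on $[0,\infty)$ for every initial state and every $u_e\in\mathcal L_2$.

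The problem is to show that (4) is again a network, that it is absolutely stable, and that $\|x-\hat x\|_2$ is bounded by an explicit multiple of $\|u_e\|_2$. Absolute stability means that, for $u_e=0$, the origin is globally uniformly asymptotically stable for every choice of the $\phi_i$ in the sectors $[0,\mu_i]$.

In [3] it is further assumed that
$$PA_L+A_L^TP=-W^TW-\epsilon P,\qquad P=K_\mu-\sqrt2\,W \tag{5}$$
for some symmetric $P\succ0$, symmetric $W$ and $\epsilon>0$. We do not need this assumption.

## III. Main Results

We first treat structure and stability, and then the reduction error. The assumptions of Section II, except (5), hold throughout, and the clustering is arbitrary.

### A. Network Structure and Absolute Stability

The following statement contains [3, Theorem 1], with the sign of $\hat A_L$ written as in (1), and adds a decay rate.

**Theorem 1.** *We have $\hat A_L=-\hat A-\hat L$, where $\hat A$ is a positive diagonal matrix and $\hat L$ is a Laplacian. If $u_e=0$ and $\alpha=\min_ia_i$, then every solution of (4) satisfies*
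$$\|z(t)\|_\infty\le e^{-\alpha(t-t_0)}\|z(t_0)\|_\infty,\qquad t\ge t_0. \tag{6}$$
*This remains true if (2) is replaced by $y\phi_i(y)\ge0$, even for time-varying $\phi_i$. In particular, (4) is absolutely stable.*

*Proof:* By (3), $\hat A=\Pi^\dagger A\Pi$ is diagonal, and its diagonal entries are averages of the $a_i$, hence at least $\alpha$. The off-diagonal entries of $\hat L=\Pi^\dagger L\Pi$ are nonnegative combinations of off-diagonal entries of $L$, and $\hat L\mathbf 1=\Pi^\dagger L\mathbf 1=0$. Thus $\hat L$ is a Laplacian.

The function $V=\max_kz_k^2$ is locally absolutely continuous. At almost every time, $\dot V=2z_k\dot z_k$ for any maximizing index $k$, because $V-z_k^2$ has a minimum at that time. For this $k$,
$$z_k\dot z_k=-\hat A_{kk}z_k^2-\sum_{l\ne k}|\hat L_{kl}|\,z_k(z_k-z_l)-z_k\big(\Pi^\dagger\Phi(\Pi z)\big)_k .$$
Each $z_k(z_k-z_l)$ is nonnegative since $|z_l|\le|z_k|$. The last product is an average of the nonnegative numbers $z_k\phi_i(z_k)$, $i\in\mathcal C_k$. Hence $\dot V\le-2\alpha V$, which gives (6). ∎

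Taking $\Phi=0$ shows that $\hat A_L$ is Hurwitz. Taking $\Pi=I$ gives the same conclusions for the original network. As noted in [3], $\hat L$ need not be symmetric.

### B. Analysis of Reduction Error

Introduce the transfer matrices
$$g_v(s)=(sI-A_L)^{-1},\qquad \hat g_v(s)=\Pi(sI-\hat A_L)^{-1}\Pi^\dagger,$$
$$H(s)=\big(I+\hat g_v(s)A_L\big)\big(I-\Pi\Pi^\dagger\big). \tag{7}$$
This is the system $H$ of [3], defined there by the realization $\big(\hat A_L,\ \Pi^\dagger A_L(I-\Pi\Pi^\dagger),\ \Pi,\ I-\Pi\Pi^\dagger\big)$. All three are stable by Theorem 1, so the constants
$$\gamma_H=\|H\|_{\mathcal H_\infty},\qquad \kappa_v=\|g_v\|_{\mathcal H_\infty},\qquad \kappa_{u_e}=\|g_vB\|_{\mathcal H_\infty}$$
are finite. We abbreviate $q=\mu_{\max}\kappa_v$. One fact about the linear parts is needed.

**Lemma 1.** *The identity $\hat g_v=(I-H)g_v$ holds.*

This identity is also obtained in [3], by way of the augmented error system. Appendix A checks it directly. It leads to the main result, which is [3, Theorem 2].

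**Theorem 2.** *Let $x(0)=0$, $z(0)=0$ and $u_e\in\mathcal L_2$. If $(\gamma_H+1)\mu_{\max}\kappa_v<1$, then*
$$\|x-\hat x\|_2\le\frac{\gamma_H\kappa_{u_e}}{[1-(\gamma_H+1)\mu_{\max}\kappa_v]\,(1-\mu_{\max}\kappa_v)}\,\|u_e\|_2 . \tag{8}$$

The proof is in Appendix B.

**Remark 1.** That proof uses only the stability of the linear parts and the Lipschitz constant of $\Phi$. It therefore also covers any $\Phi$, nodewise or not, with $\Phi(0)=0$ and
$$[\Phi(y)-\Phi(y')]^T[\Phi(y)-\Phi(y')-K_\mu(y-y')]\le0 \tag{9}$$
for all $y,y'\in\mathbb R^N$. Indeed, (9) and the Cauchy–Schwarz inequality show that $\Phi$ is $\mu_{\max}$-Lipschitz.

### C. Removing the Gain Condition

The next result is not needed for Theorems 1 and 2. It shows that the gain condition can be dropped if the monotonicity in (2) is used.

**Theorem 3.** *Let $\Phi$ be nodewise and satisfy (2), and let $x(0)=0$, $z(0)=0$ and $u_e\in\mathcal L_2$. Then, for any value of $q$,*
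$$\|x-\hat x\|_2\le\gamma_H\kappa_{u_e}\,[1+(\gamma_H+1)q]\,(1+q)\,\|u_e\|_2 . \tag{10}$$

The proof is in Appendix C. Since $1+t\le1/(1-t)$ for $0\le t<1$, the constant in (10) is at most that in (8) whenever the latter applies.

## IV. Examples

We first revisit the 100-node network of [3], using the values reported there: $\kappa_{u_e}=0.1372$, $\kappa_v=0.5$ and $\gamma_H=1.2607$. For the stated $K_\mu=0.2I$, the constants in (8) and (10) are about $0.248$ and $0.233$. However, the nonlinearity $|y+0.1|-|y-0.1|$ specified in [3] has slope $2$ near the origin. Taking $K_\mu=2I$ leaves $\Pi^\dagger$ and $\gamma_H$ unchanged but gives $q=1$, so Theorem 2 does not apply. Theorem 3 does apply, with a constant of about $1.13$.

The second example shows that Theorem 1 cannot be extended from nodewise nonlinearities to all those satisfying (9), even under (5). Take
$$A=\operatorname{diag}(1,4,1),\qquad K_\mu=\operatorname{diag}(1,1,200),$$
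a single edge of weight $w_{23}=1$, and the clusters $\{1,2\}$ and $\{3\}$.

To verify (5), put $M=-A_L-\frac\epsilon2I$ and $S=2M^2+K_\mu M+MK_\mu$. At $\epsilon=0$,
$$S=\begin{bmatrix}4&0&0\\0&62&-215\\0&-215&810\end{bmatrix}\succ0,$$
so $M\succ0$ and $S\succ0$ for small $\epsilon>0$. With $X=(2S)^{1/2}$, the matrices $P=K_\mu+2M-X$ and $W=(X-2M)/\sqrt2$ satisfy $PM+MP=W^2$, and hence both equations in (5). Moreover, $P\succ0$ because $X^2=(K_\mu+2M)^2-K_\mu^2$ and the matrix square root is strictly monotone.

Now let
$$z_*=[8,\ 2]^T,\qquad v=[-23,\ -23,\ 4]^T,\qquad \Phi(y)=\frac{v^TK_\mu y}{1232}\,v .$$
We have $\hat A_Lz_*=\Pi^\dagger v$ and $v^Tv=1074<1232=v^TK_\mu\Pi z_*$. Thus $\Phi$ satisfies (9), yet $z_*$ is a nonzero equilibrium of the unforced reduced model.

The same data show why Theorem 1 requires a different argument from that of [3]. The matrix $\hat Z=I+K_\mu\hat g_v$, claimed there to be strictly positive real, satisfies $v^T\hat Z(0)v=-158$. Also, the matrix
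$$\Pi^T(A_LK_\mu+K_\mu A_L)\Pi=\begin{bmatrix}-12&201\\201&-800\end{bmatrix},$$
which is taken there to be negative definite in order to show that $\hat A_L$ is Hurwitz, is indefinite. The proofs in this paper use neither claim.

## V. Conclusions

For diffusive networks of positively damped scalar nodes with nodewise slope-restricted nonlinearities, both theorems of [3] have elementary proofs that do not require (5). Stability is preserved because cluster averaging preserves signs. The error bound holds because the reduced trajectory solves a projected version of the original fixed-point equation. Monotonicity further allows the gain condition to be dropped. The sign arguments rely on scalar nodes, and higher-order subsystems are not addressed here.

## Appendix

### A. Proof of Lemma 1

Since $\Pi^\dagger A_L\Pi=\hat A_L$,
$$(I+\hat g_vA_L)\Pi\Pi^\dagger=\Pi\big[I+(sI-\hat A_L)^{-1}\hat A_L\big]\Pi^\dagger=s\,\hat g_v .$$
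Thus (7) reads $H=I-\hat g_v(sI-A_L)$. Multiplying on the right by $g_v$ gives the claim. ∎

### B. Proof of Theorem 2

Fix $T>0$, so that $\|x\|_T$ and $\|\hat x\|_T$ are finite. On $\mathcal L_2[0,T]$, the map
$$F(y)=g_v\big(Bu_e-\Phi(y)\big)$$
is $q$-Lipschitz, and $\|F(0)\|_T\le\kappa_{u_e}\|u_e\|_2$. By (1), (4) and Lemma 1, we have $x=F(x)$ and $\hat x=(I-H)F(\hat x)$. Therefore
$$x-\hat x=Hx+(I-H)\big(F(x)-F(\hat x)\big).$$
Taking norms in this identity and in $x=F(x)$ gives
$$\|x-\hat x\|_T\le\gamma_H\|x\|_T+(\gamma_H+1)q\,\|x-\hat x\|_T,\qquad \|x\|_T\le\kappa_{u_e}\|u_e\|_2+q\|x\|_T .$$
Since $q\le(\gamma_H+1)q<1$, it follows that
$$\|x-\hat x\|_T\le\frac{\gamma_H}{1-(\gamma_H+1)q}\cdot\frac{\kappa_{u_e}}{1-q}\,\|u_e\|_2 .$$
Letting $T\to\infty$ proves (8). ∎

### C. Proof of Theorem 3

For a continuous signal $y$, let $\xi$ solve $\dot\xi=\hat A_L\xi+\Pi^\dagger(Bu_e-\Phi(y))$ with $\xi(0)=0$. We first show that
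$$\|\hat x-\Pi\xi\|_T\le\mu_{\max}\|\hat g_v\|_{\mathcal H_\infty}\|y-\Pi\xi\|_T . \tag{11}$$
With $\eta=z-\xi$ and $f=\Phi(y)-\Phi(\Pi\xi)$,
$$\dot\eta=\hat A_L\eta-\Pi^\dagger\big[\Phi(\Pi z)-\Phi(\Pi\xi)\big]+\Pi^\dagger f,\qquad\eta(0)=0 .$$
Multiply the $k$th equation by $\operatorname{sgn}\eta_k$, as in Kato's inequality [12]. By (2) and (3), the middle term contributes a nonpositive amount. The off-diagonal entries of $\hat A_L$ are nonnegative, so almost everywhere
$$\tfrac{d}{dt}|\eta|\le\hat A_L|\eta|+\Pi^\dagger|f| .$$
For $t\ge0$, the matrix $e^{\hat A_Lt}$ is entrywise nonnegative, because $\hat A_L+cI$ is so for large $c$. Variation of constants therefore gives $|\Pi\eta|=\Pi|\eta|\le\hat g_v|f|$ at every time. Taking norms proves (11).

For $y=x$, Lemma 1 gives $\Pi\xi=x-Hx$ and $\|\hat g_v\|_{\mathcal H_\infty}\le(\gamma_H+1)\kappa_v$. Hence (11) yields
$$\|x-\hat x\|_T\le[1+(\gamma_H+1)q]\,\|Hx\|_T\le[1+(\gamma_H+1)q]\,\gamma_H\|x\|_T .$$
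For $y=0$ and the trivial clustering $\Pi=I$, (11) reads $\|x-g_vBu_e\|_T\le q\|g_vBu_e\|_T$. Hence $\|x\|_T\le(1+q)\kappa_{u_e}\|u_e\|_2$. Combining the two estimates and letting $T\to\infty$ proves (10). ∎

## References

[1] B. Besselink, N. van de Wouw, and H. Nijmeijer, "An error bound for model reduction of Lur'e-type systems," in *Proc. 48th IEEE Conference on Decision and Control*, 2009, pp. 3264–3269.

[2] X. Cheng, J. M. A. Scherpen, and F. Zhang, "Model reduction of synchronized homogeneous Lur'e networks with incrementally sector-bounded nonlinearities," *European Journal of Control*, vol. 50, pp. 11–19, 2019.

[3] Y. Dou, X. Cheng, and J. M. A. Scherpen, "Stability-preserving model reduction of networked Lur'e systems," arXiv:2407.02202, 2024.

[4] T. Ishizaki, K. Kashima, J. Imura, and K. Aihara, "Model reduction and clusterization of large-scale bidirectional networks," *IEEE Transactions on Automatic Control*, vol. 59, no. 1, pp. 48–63, 2014.

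[5] C. Beattie and S. Gugercin, "Interpolatory projection methods for structure-preserving model reduction," *Systems & Control Letters*, vol. 58, no. 3, pp. 225–232, 2009.

[6] O. Techakesari and H. I. Nurdin, "Tangential interpolatory projection for model reduction of linear quantum stochastic systems," arXiv:1509.05534, 2015.

[7] N. Leiter and D. Zelazo, "Interface-preserving $\mathcal H_\infty$ model reduction of network systems," arXiv:2611.12583, 2026.

[8] M. A. Krasnosel'skii, G. M. Vainikko, P. P. Zabreiko, Ya. B. Rutitskii, and V. Ya. Stetsenko, *Approximate Solution of Operator Equations*. Groningen: Wolters-Noordhoff, 1972.

[9] H. Yu and D. P. Bertsekas, "Error bounds for approximations from projected linear equations," *Mathematics of Operations Research*, vol. 35, no. 2, pp. 306–329, 2010.

[10] S. Jafarpour, A. Davydov, and F. Bullo, "Non-Euclidean contraction theory for monotone and positive systems," arXiv:2104.01321, 2021.

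[11] V. Piengeon and C. Guiver, "A linear dissipativity approach to incremental input-to-state stability for a class of positive Lur'e systems," arXiv:2402.03955, 2024.

[12] T. Kato, "Schrödinger operators with singular potentials," *Israel Journal of Mathematics*, vol. 13, pp. 135–148, 1972.
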